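\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Jt}{J_{\mathrm{tilt}}}
\newcommand{\Je}{J_{\mathrm{EIG}}}

\title{A Short Proof of the Consistency of the Gaussian Tilting Surrogate for Optimal Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Gaussian tilting surrogate of the expected information gain (EIG), introduced by de Montella and Sager for experimental design in controlled dynamical systems. Their main theoretical result states that, for linear--Gaussian observations, the surrogate equals the EIG under a Gaussian prior and converges to it when this prior is approximated in the $2$--Wasserstein distance. The original proof relies on uniform estimates for the logarithms of the approximating predictive densities. In this work, we give a short proof that needs no such estimates. Each stage of the surrogate is, up to a constant, the entropy of a density bounded by one. Fatou's lemma bounds its limit from below, and Gibbs' inequality against the limiting Gaussian bounds it from above. A small variation gives continuity in the $1$--Wasserstein distance at every prior with a finite first moment.
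\end{abstract}

\section{Introduction}

Bayesian optimal experimental design ranks experiments by how much they are expected to reveal about an unknown parameter. Since the work of Lindley~\cite{Lindley}, the usual measure has been the expected information gain (EIG), that is, the mutual information between the parameter and the data~\cite{CV}. For controlled dynamical systems, however, the EIG is hard to optimize, because the value of each measurement depends on the posterior left by the earlier ones.

To remove this dependence, de Montella and Sager~\cite{dMS} replace the posterior by the prior multiplied by a Gaussian factor built from the accumulated Fisher information. They justify the resulting surrogate by a consistency theorem~\cite[Proposition~2]{dMS}. In the linear--Gaussian setting, the surrogate is exact for a Gaussian prior, and it converges to the exact value along any sequence of priors, possibly discrete, that approaches this Gaussian in the $2$--Wasserstein distance. Most of the work lies in the second assertion, whose proof uses two technical lemmas~\cite[Lemmas~2 and~3]{dMS}. The first passes to the limit when the prior, the tilting factor and the test function all vary. The second proves a uniform growth bound and locally uniform convergence for the expected log-predictive densities, by means of Jensen's inequality, an equi-Lipschitz estimate and a truncation.

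We know of no other proof of this theorem in the literature, but closely related continuity questions have been studied in information theory. Godavarti and Hero proved that entropy converges along pointwise convergent, uniformly bounded densities with a uniformly bounded moment~\cite{GH}. Fahs and Abou-Faycal weakened the moment condition in the scalar case and applied the result to additive-noise channels~\cite{FA}, and Godavarti recently derived such criteria from Vitali's theorem~\cite{God}. Both of these later proofs control the tails of the entropy integrals uniformly along the sequence. For Gaussian noise, Wu and Verd\'u studied the continuity of mutual information in the input law~\cite{WV}, and Polyanskiy and Wu obtained a Wasserstein--Lipschitz bound by estimating the gradient of the log-density of an arbitrary Gaussian mixture~\cite{PW}. Quoting a general theorem of this kind would shorten the original proof, but the estimates would only move into the citation.

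In the present work, we show that these estimates can be dropped. Centering the priors makes the tilting factor the same for all of them. Each stage of the surrogate is an entropy with a nonnegative integrand, so Fatou's lemma gives one half of the convergence. Gibbs' inequality gives the other half, and it involves only the logarithm of the \emph{limiting} density, which is a quadratic polynomial.

The ingredients are classical. Passing to the output entropy and to pointwise convergence of the output densities is also the first step of~\cite[Theorem~5]{FA}. The entropy decomposition appears in~\cite[Section~5.2]{dMS} as well, where it serves the numerical formulation. Comparing an entropy with a cross-entropy is customary in work on the entropic central limit theorem~\cite{Barron} and is used in~\cite[Proposition~1]{PW}. Our contribution is the observation that, together with centering and Fatou's lemma, these facts already prove the full theorem.

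Section~\ref{sec:problem} recalls the model and the two objectives. Section~\ref{sec:analysis} contains the proof, followed by an extension to non-Gaussian limits.

\section{Problem Formulation}\label{sec:problem}

\subsection{Model and observation setting}

Let $\theta\in\R^{n_\theta}$ be the unknown parameter. We fix a design, consisting of a control and of sampling weights $w_{i,d}\in\{0,1\}$, for stages $1\le i\le M$ and sensors $1\le d\le n_{\mathrm{exp}}$. When $w_{i,d}=1$, we observe
\begin{equation}\label{eq:model}
y_{i,d}=H_{i,d}\theta+b_{i,d}+\varepsilon_{i,d},
\qquad \varepsilon_{i,d}\sim\cN(0,R_{i,d}),
\end{equation}
where $R_{i,d}$ is positive definite and the noises are independent of each other and of $\theta$. The control enters only through $H_{i,d}$ and $b_{i,d}$. We write $y_i$ for the observations of stage $i$ and $\ell_i(y_i\mid\theta)$ for their likelihood. The accumulated Fisher information is
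\[
F_0=0,\qquad
F_i=F_{i-1}+\sum_{d=1}^{n_{\mathrm{exp}}}w_{i,d}\,H_{i,d}^\top R_{i,d}^{-1}H_{i,d}.
\]
A stage without active sensors carries no information and leaves $F_i$ unchanged, so we discard such stages.

\subsection{Design objectives and prior approximations}

\paragraph{Expected information gain}
For a prior $p$, the objective $\Je(p)$ is the mutual information between $\theta\sim p$ and $(y_1,\dots,y_M)$.

\paragraph{Gaussian tilting surrogate}
Let $\theta_{\mathrm{ref}}$ be the mean of $p$. Following~\cite{dMS}, set
\[
\phi_i(\theta)=\exp\!\left(-\tfrac12(\theta-\theta_{\mathrm{ref}})^\top F_i(\theta-\theta_{\mathrm{ref}})\right),
\qquad
q_i(d\theta)=\frac{\phi_i(\theta)\,p(d\theta)}{\int\phi_i\,dp},
\]
and
\[
\Jt(p)=\sum_{i=1}^M
\E_{\theta\sim q_{i-1},\;y_i\sim\ell_i(\cdot\mid\theta)}
\left[\log\frac{\ell_i(y_i\mid\theta)}{\int\ell_i(y_i\mid\theta')\,q_{i-1}(d\theta')}\right].
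\]
The $i$-th term is the mutual information between $\theta\sim q_{i-1}$ and $y_i$.

\paragraph{Wasserstein convergence}
For $a\in\{1,2\}$ and laws $p,p'$ with finite moments of order $a$, the distance $W_a(p,p')$ is the infimum of $(\E\|\theta-\theta'\|^a)^{1/a}$ over all couplings of $\theta\sim p$ and $\theta'\sim p'$. Like the original proof, we use the standard description of this convergence~\cite[Definition~6.8 and Theorem~6.9]{Villani}: if $W_a(p_k,p_0)\to0$, then
\begin{equation}\label{eq:W}
\int f\,dp_k\to\int f\,dp_0
\quad\text{for every continuous $f$ with } |f(\theta)|\le C(1+\|\theta\|^a).
\end{equation}

\section{Analysis of the Surrogate Objective}\label{sec:analysis}

This section first writes both objectives in terms of entropy and then proves the consistency theorem. The last subsection is an extension and is not needed for that proof.

\subsection{Entropy form of the objectives}

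Replacing each active $y_{i,d}$ by $R_{i,d}^{-1/2}(y_{i,d}-b_{i,d})$ leaves all likelihood ratios unchanged. We may therefore assume that
\[
y_i=A_i\theta+z_i,\qquad z_i\sim\cN(0,I),\qquad A_i^\top A_i=F_i-F_{i-1}.
\]
The matrix $A_{1:M}$ obtained by stacking the $A_i$ satisfies $A_{1:M}^\top A_{1:M}=F_M$. Let $\cI(A,q)$ denote the mutual information between $\theta\sim q$ and $A\theta+z$, where $z$ is independent of $\theta$ and has the standard Gaussian density $\gamma$. Then
\begin{equation}\label{eq:objectives}
\Je(p)=\cI(A_{1:M},p),\qquad \Jt(p)=\sum_{i=1}^M\cI(A_i,q_{i-1}).
\end{equation}

The predictive density of $A\theta+z$ is $r(y)=\int\gamma(y-A\theta)\,q(d\theta)$. Since $0<r\le1$, its entropy $\cH(r)=\int(-r\log r)$ has a nonnegative integrand. For any positive function $s$, the bound $\log t\le t-1$ at $t=s/r$ gives
\begin{equation}\label{eq:gibbs}
-r\log r\le-r\log s+s-r.
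\end{equation}
When $s$ is a probability density, this integrates to Gibbs' inequality $\cH(r)\le-\int r\log s$. The choice $s=\gamma$ shows that $\cH(r)$ is finite if $q$ has a finite second moment, and then
\begin{equation}\label{eq:entropy}
\cI(A,q)=\E\log\frac{\gamma(z)}{r(A\theta+z)}=\cH(r)-\cH(\gamma).
\end{equation}
If $q$ is Gaussian with covariance $\Sigma$, then $r$ is Gaussian with covariance $I+A\Sigma A^\top$, so that
\begin{equation}\label{eq:gauss}
\cI(A,q)=\tfrac12\log\det(I+A\Sigma A^\top)=\tfrac12\log\det(I+\Sigma A^\top A).
\end{equation}

\subsection{Consistency in the linear--Gaussian setting}

We can now prove the theorem of de Montella and Sager. The prior covariance is allowed to be singular.

\begin{proposition}[Consistency of the tilting surrogate; {\cite[Proposition~2]{dMS}}]\label{prop:main}
Fix a design with observation model~\eqref{eq:model}, and let $p_0=\cN(m_0,\Sigma_0)$. For each prior, take its mean as the reference point.
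\begin{enumerate}
\item The surrogate is exact at $p_0$:
\[
\Jt(p_0)=\Je(p_0)=\tfrac12\log\det(I+\Sigma_0F_M).
\]
\item If the priors $p_k$ have finite second moments and $W_2(p_k,p_0)\to0$, then
\[
\Jt(p_k)\to\Je(p_0).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Translating a prior translates its mean, its tilted measures and their predictive densities, so by~\eqref{eq:entropy} it changes neither objective. Centering two laws does not increase their $W_2$ distance, since $\E\|X-\E X\|^2\le\E\|X\|^2$ for the difference $X$ of any coupled pair. We may thus assume that all priors have mean zero. They then share the same factors $\phi_i(\theta)=\exp(-\frac12\theta^\top F_i\theta)\in(0,1]$.

\medskip
\noindent\textit{1. Exactness.}
Under $p_0$, write $\theta=S\xi$ with $S=\Sigma_0^{1/2}$ and $\xi\sim\cN(0,I)$. Tilting by $\phi_i$ changes the precision of $\xi$ to $I+SF_iS$. Hence $q_i$ is Gaussian with covariance
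\[
\Sigma_i=S(I+SF_iS)^{-1}S=(I+\Sigma_0F_i)^{-1}\Sigma_0,
\]
and~\eqref{eq:gauss} gives
\[
\cI(A_i,q_{i-1})
=\tfrac12\log\det\bigl(I+\Sigma_{i-1}(F_i-F_{i-1})\bigr)
=\tfrac12\log\frac{\det(I+\Sigma_0F_i)}{\det(I+\Sigma_0F_{i-1})}.
\]
The sum over $i$ telescopes to $\frac12\log\det(I+\Sigma_0F_M)$, which is $\Je(p_0)$ by~\eqref{eq:objectives} and~\eqref{eq:gauss}.

\medskip
\noindent\textit{2. Convergence.}
Fix a stage $i$. For $k\ge0$, let $q^{(k)}$ be the tilt of $p_k$ by $\phi_{i-1}$, and let $r_k$ be the density of $A_i\theta+z$ when $\theta\sim q^{(k)}$. For continuous $f$ of at most quadratic growth, applying~\eqref{eq:W} to the numerator and the denominator gives
\begin{equation}\label{eq:ratio}
\int f\,dq^{(k)}=\frac{\int f\phi_{i-1}\,dp_k}{\int\phi_{i-1}\,dp_k}\;\longrightarrow\;\int f\,dq^{(0)}.
\end{equation}
We use this twice. The bounded function $f(\theta)=\gamma(y-A_i\theta)$ gives $r_k(y)\to r_0(y)$ for every $y$. The function $f(\theta)=-\E_z\log r_0(A_i\theta+z)$ is a polynomial of degree at most two, because $r_0$ is a Gaussian density by Part~1. It gives $-\int r_k\log r_0\to\cH(r_0)$. Fatou's lemma for the nonnegative functions $-r_k\log r_k$, followed by Gibbs' inequality, now yields
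\begin{equation}\label{eq:sandwich}
\cH(r_0)\;\le\;\liminf_k\cH(r_k)\;\le\;\limsup_k\cH(r_k)
\;\le\;\lim_k\left(-\int r_k\log r_0\right)=\cH(r_0).
\end{equation}
By~\eqref{eq:entropy}, each of the $M$ terms of $\Jt(p_k)$ converges to the corresponding term of $\Jt(p_0)$. Thus $\Jt(p_k)\to\Jt(p_0)=\Je(p_0)$.
\end{proof}

\begin{remark}[Distinction from the original proof]
The proof in~\cite{dMS} integrates the function $-\E_z\log r_k(A_i\theta+z)$ against $q^{(k)}$. This function changes with $k$, so it must be bounded uniformly in $k$ and shown to converge locally uniformly. In~\eqref{eq:ratio}, neither the test function nor the tilting factor depends on $k$. The only pointwise estimate we need on the approximating densities is $r_k\le1$.
\end{remark}

\subsection{Stability beyond Gaussian priors}

In the convergence argument, the Gaussian form of $p_0$ served only to obtain the upper bound in~\eqref{eq:sandwich}. This bound also follows from a second use of Fatou's lemma, as in Pratt's form of dominated convergence~\cite{Pratt}. We then need only first moments, which are already required to define $\theta_{\mathrm{ref}}$. The entropy convergence below is a special case of~\cite[Theorem~1]{GH}, but the direct argument takes only a few lines.

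\begin{proposition}[Continuity in $W_1$]
Fix a design with observation model~\eqref{eq:model}. If $p_0,p_1,\dots$ are any priors with finite first moments and $W_1(p_k,p_0)\to0$, then $\Jt(p_k)\to\Jt(p_0)$.
\end{proposition}

\begin{proof}
Centering at most doubles $W_1$, so we again take all means to be zero and keep the notation of Part~2. Now~\eqref{eq:ratio} holds for continuous $f$ of at most linear growth. As before, $r_k\to r_0$ pointwise and $\cH(r_0)\le\liminf_k\cH(r_k)$. Taking $s(y)=e^{-\|y\|}$ in~\eqref{eq:gibbs} gives
\[
0\le-r_k(y)\log r_k(y)\le g_k(y):=\|y\|\,r_k(y)+e^{-\|y\|}.
\]
In particular, the entropies are finite and~\eqref{eq:entropy} remains valid. We have $g_k\to g_0$ pointwise, and $\int g_k\to\int g_0$ by~\eqref{eq:ratio} with $f(\theta)=\E_z\|A_i\theta+z\|$. Fatou's lemma for $g_k+r_k\log r_k\ge0$ therefore gives $\limsup_k\cH(r_k)\le\cH(r_0)$. Summing over the stages concludes the proof.
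\end{proof}

\begin{remark}[Weak convergence is not enough]
Take a single scalar observation $y_1=\theta+z$ and the centered priors $p_k=(1-\frac1k)\,\cN(0,1)+\frac1k\,\cN(0,e^{2k^2})$, which converge weakly to $\cN(0,1)$. Concavity of entropy, together with~\eqref{eq:entropy} and~\eqref{eq:gauss}, gives $\Jt(p_k)\ge\frac1{2k}\log(1+e^{2k^2})\ge k$.
\end{remark}

\section{Conclusion}

We gave a short proof of the consistency theorem for the Gaussian tilting surrogate. Exactness is a telescoping sum of log-determinants, and stability under approximation of the prior is the chain of inequalities~\eqref{eq:sandwich}. A variant of the argument shows that the surrogate is continuous in $W_1$ at every prior with a finite first moment.

As in~\cite{dMS}, the convergence is for a fixed design with binary sampling weights. Convergence of the optimal designs themselves, and the relaxed nonlinear problems used in computations, are not addressed here.

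\end{document}
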